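# Efficient or Expressive? The Price of Edge-Edited Views for Node Coresets in Graph Contrastive Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph contrastive learning can be made cheaper by training on a coreset of nodes, and more expressive by editing edges to generate views. The E²GCL framework does both. We ask how far the second choice works against the first. Message passing makes nodes redundant, so we study the encoder depth that guarantees that a fraction $r$ of the nodes represents all nodes, jointly in $q$ views, with average error $\epsilon$. For views that share a connected backbone and have edit rate $\eta$, and for small $r$ and $\epsilon$, we prove that this depth is**

$$\Theta_q\!\left(\frac{1+\eta}{r^3\epsilon^5}\Big(1+\frac{\min(\eta,1)}{\epsilon}\Big)^{3(q-1)}\right).$$

**It does not depend on the graph size, degrees, spectral gap, or encoder width. At a fixed budget and depth $L$, the worst-case error is of order $L^{-1/5}$ for feature-perturbed views, $L^{-1/8}$ for two edge-edited views, and $L^{-1/(3q+2)}$ for $q$ of them. A deterministic selector that reads neither features nor weights attains the bound, and no selector can improve it. Edits that preserve degrees restore the exponent $1/5$ for any number of views.**

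***Index Terms*—Graph Neural Network, Contrastive Learning, Coreset, Over-smoothing**

## I. Introduction

Graph contrastive learning (GCL) trains a graph neural network (GNN) by comparing the representations of each node in several views of a graph [1], [2]. Li et al. [1] proposed E²GCL, which has two components. A *node selector* picks a coreset by a $k$-medoids objective on aggregated features. A *view generator* then deletes edges, adds edges, and perturbs features. The selector relies on nodes being similar, whereas the generator changes each node's neighborhood separately. This raises a natural question: **how much node redundancy do expressive views destroy?**

Existing analyses leave this question open for three reasons. First, coreset analyses [1], [3] bound a training error by the $k$-medoids objective, but do not say how small that objective can be. Second, over-smoothing bounds [4], [5], [6] explain similarity through the spectral gap, which can be of order $n^{-3}$ on $n$ nodes [7]. Third, those bounds concern one graph, while a coreset node must represent another node in all views at once.

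We answer the question in the worst case, with matching bounds summarized in Tab. I.

TABLE I: Depth needed to guarantee error $\epsilon$ with $rn$ nodes. Constants depend only on $q$.

| Views | Edit rate | Depth |
|---|---|---|
| Feature perturbation only | $\eta=0$ | $\Theta(r^{-3}\epsilon^{-5})$ |
| Light edge edits | $\eta\le\epsilon$ | $\Theta(r^{-3}\epsilon^{-5})$ |
| Moderate edge edits | $\epsilon\le\eta\le1$ | $\Theta(r^{-3}\epsilon^{-5}(\eta/\epsilon)^{3(q-1)})$ |
| Heavy edge edits | $\eta\ge1$ | $\Theta(\eta\,r^{-3}\epsilon^{-(3q+2)})$ |

There are two technical challenges.

- One partition of the nodes must work for all features and weights. Cutting a spanning tree into pieces fails at high degrees, because a tree edge may join two unrelated dense communities.
- Even a perfectly smooth representation records the degree of its node. Each edge-edited view supplies another degree, and a representative must match all of them.

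Our contributions are as follows.

- We prove a partition theorem for all connected graphs, with no dependence on size or degrees (Theorem 2).
- We derive a node selector whose guarantee holds for nonlinear encoders, simultaneously for all features and weights (Theorem 3).
- We construct views on which no selector does better, even if it sees the final representations (Theorem 4).
- We treat coresets chosen before the views are drawn. Degree drift then causes an error at every depth, and preserving degrees removes it (Theorem 5).

## II. Preliminary and Related Works

Graphs are simple and undirected, with node set $V$ and $n=|V|$. We write $\Gamma(v)$ for the set consisting of $v$ and its neighbors, and $d_v=|\Gamma(v)|$ for the *closed degree*. The ordinary degree is $\deg(v)$. For a vector-valued function $F$ on a graph $B$, let $E_B(F)=\sum_{\{u,v\}}\|F(u)-F(v)\|^2$, summed over the edges.

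### A. Graph Neural Network

Let $\mathbf P[v][u]=1/\sqrt{d_vd_u}$ for $u\in\Gamma(v)$, and $0$ otherwise. A graph convolutional network [8] of depth $L$ computes

$$\mathbf H^0=\mathbf X,\qquad \mathbf H^{l+1}=\sigma(\mathbf P\mathbf H^l\mathbf W^l),\quad 0\le l<L. \tag{1}$$

Here $\sigma$ is ReLU or the identity, and the widths are arbitrary. We normalize $\|\mathbf W^l\|_2\le1$ and $\|\mathbf X\|_F^2\le n$. By homogeneity, this amounts to measuring errors in units of $n^{-1/2}\|\mathbf X\|_F\prod_l\|\mathbf W^l\|_2$.

Oono and Suzuki [4] and Cai and Wang [5] show that (1) contracts toward representations proportional to $\sqrt{d_v}$, at a rate governed by the spectral gap. Park et al. [6] give depth-dependent spectral bounds on the Wasserstein distance between node subsets of one graph.

The closest universal result is due to Lyons and Oveis Gharan [9]: for $k\ge2$, the $k$-th normalized Laplacian eigenvalue of every connected graph is $\Omega(k^3/n^3)$. This places smooth signals near a small subspace, but does not provide representative nodes.

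### B. Graph Contrastive Learning

We consider whole-graph views $G_1,\dots,G_q$ on $V$, as in [2]. View $i$ has its own features $\mathbf X_i$, closed degrees $d_{i,v}$, matrix $\mathbf P_i$, and output representations $\mathbf h_{i,v}$. Li et al. [1] ask that views retain the important edges. We formalize this as follows.

**Definition 1** (Edit Rate). *The views have edit rate at most $\eta\ge0$ if they contain a common connected spanning subgraph $G_0$, called the backbone, such that $d_{i,v}\le(1+\eta)d_{0,v}$ for all $i$ and $v$. We write $\eta_0=\min(\eta,1)$.*

Edges outside the backbone may be added or deleted. Perturbing only the features of a connected graph gives $\eta=0$.

### C. Coreset Selection

For a coreset $V_s\subseteq V$, define

$$\mathrm{dist}(v,u)=\frac1q\sum_{i=1}^q\|\mathbf h_{i,v}-\mathbf h_{i,u}\|,\qquad RS(V_s)=\frac1n\sum_{v\in V}\min_{u\in V_s}\mathrm{dist}(v,u). \tag{2}$$

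For one view with output $\mathbf P^L\mathbf X$, this is the objective of FeatProp [3] and of [1, Eq. (12)], averaged over nodes.

The score measures exactly how well $V_s$ preserves per-node losses that are 1-Lipschitz for $\mathrm{dist}$. If each selected node is weighted by the number of nodes nearest to it, the average of any such loss changes by at most $RS(V_s)$. For the loss "distance to $V_s$", it changes by exactly $RS(V_s)$ under any weights.

**Definition 2** (Redundancy Depth). *$L^*(r,\epsilon,q,\eta)$ is the least positive integer $L_0$ with the following property. For every $L\ge L_0$, every sufficiently large $n$, all $q$ views of edit rate at most $\eta$, and all normalized features and weights, some $V_s$ with $|V_s|\le rn$ has $RS(V_s)\le\epsilon$.*

**Theorem 1.** *For each $q\ge2$ there is $\epsilon_q>0$ such that, for all $\eta\ge0$, $0<r\le1/10$ and $0<\epsilon\le\epsilon_q$,*

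$$L^*(r,\epsilon,q,\eta)=\Theta_q\!\left(\frac{1+\eta}{r^3\epsilon^5}\Big(1+\frac{\eta_0}{\epsilon}\Big)^{3(q-1)}\right). \tag{3}$$

*For a single connected graph, the depth is $\Theta(r^{-3}\epsilon^{-5})$.*

*Proof.* Theorem 3 gives the upper bound and Theorem 4 the lower bound. For $\eta=0$, the views in Theorem 4 coincide, which gives the lower bound for a single graph. □

## III. Node Selector

In this section, we first show that deep representations are smooth on every graph. We then partition the graph so that every smooth signal is nearly constant on each cluster. Finally, we split the clusters by degree to obtain the coreset.

### A. Theoretical Analysis

The next lemma adapts the energy monotonicity argument of [5]. A telescoping sum takes the place of the spectral gap.

**Lemma 1.** *Let $\mathbf H=\mathbf H^L$ have rows $\mathbf h_v$. Put $f(v)=\mathbf h_v/\sqrt{d_v}$, and let $g(w)$ be the mean of $f$ on $\Gamma(w)$. Then*

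$$\|\mathbf H\|_F^2\le n,\qquad \sum_{w\in V}\sum_{v\in\Gamma(w)}\|f(v)-g(w)\|^2\le \frac nL .$$

*Proof.* For any matrix $\mathbf H$, denote the double sum by $\mathcal E(\mathbf H)$. Row $w$ of $\mathbf{PH}$ is $\sqrt{d_w}\,g(w)$. Expanding the squares gives

$$\mathcal E(\mathbf H)=\|\mathbf H\|_F^2-\|\mathbf{PH}\|_F^2=\sum_w\frac1{2d_w}\sum_{u,v\in\Gamma(w)}\|f(u)-f(v)\|^2 .$$

The map $\mathbf x\mapsto\sigma(\mathbf x\mathbf W^l)$ is 1-Lipschitz and positively homogeneous. Applied to the rows, it therefore increases neither the Frobenius norm nor, by the last expression, $\mathcal E$. The same holds for multiplication by $\mathbf P$, because $\|\mathbf P\|_2\le1$ and $\mathbf P^2(\mathbf I-\mathbf P^2)\preceq\mathbf I-\mathbf P^2$. Hence, for each $l<L$,

$$\mathcal E(\mathbf H^L)\le\mathcal E(\mathbf H^l)\le\|\mathbf H^l\|_F^2-\|\mathbf H^{l+1}\|_F^2 .$$

Summing over $l$ proves the claim. □

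### B. Universal Cluster Partition

Inequalities of the following type are called weak approximation properties in aggregation-based multigrid [10]. Related constants control graph coarsening [11], [12]. In those works the constant depends on the graph and its clusters. Ours depends only on the reduction factor.

**Theorem 2.** *Let $B$ be a connected graph with $N$ nodes, and let $2\le m\le N$ be an integer. In deterministic polynomial time, one can partition its nodes into at most $10N/m$ clusters $C$, each with an anchor node $a_C$ not necessarily in $C$, such that every vector-valued $F$ satisfies*

$$\sum_C|C|\max_{v\in C}\ \deg(v)\|F(v)-F(a_C)\|^2\le20m^3E_B(F). \tag{4}$$

Applying (4) to functions that vanish on the anchors recovers the order of the eigenvalue bound in [9]. To handle high degrees, we use the barrier method of Batson, Spielman and Srivastava.

**Lemma 2** ([13, Lemma 3.3 and the proof of Lemma 3.5]). *Let $\mathbf M$ be symmetric with $\lambda_{\max}(\mathbf M)<b$, let $\delta>0$, and write $\Phi^b(\mathbf M)=\mathrm{tr}(b\mathbf I-\mathbf M)^{-1}$. The positive definite matrix*

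$$\mathbf U=\frac{((b+\delta)\mathbf I-\mathbf M)^{-2}}{\Phi^b(\mathbf M)-\Phi^{b+\delta}(\mathbf M)}+((b+\delta)\mathbf I-\mathbf M)^{-1}$$

*has $\mathrm{tr}\,\mathbf U\le1/\delta+\Phi^b(\mathbf M)$. If $\mathbf z^\top\mathbf U\mathbf z\le1$, then $\lambda_{\max}(\mathbf M+\mathbf{zz}^\top)<b+\delta$ and $\Phi^{b+\delta}(\mathbf M+\mathbf{zz}^\top)\le\Phi^b(\mathbf M)$.*

*Proof of Theorem 2.* Call a node *light* if its degree is at most $m^2$, and *heavy* otherwise.

*1) Clusters of light nodes.* Among nodes of degree at least $m$, take a maximal set $S_1$ with pairwise disjoint closed neighborhoods. If there are no such nodes, let $S_1$ be any single node. Then $|S_1|\le N/m$, and every node of degree at least $m$ is within distance 2 of $S_1$.

Grow a breadth-first spanning forest from $S_1$ and process it from the leaves upward. Whenever the current subtree of a non-root node has at least $m$ nodes, detach it and make that node a root. The detached subtrees are disjoint, so there are at most $2N/m$ roots in total. Every *branch*, meaning the subtree at a child of a root, now has fewer than $m$ nodes. The depth $\ell_v$ of a node is less than $m$, and is at most 2 if $\deg(v)\ge m$. Thus every light node has $\deg(v)\ell_v\le2m^2$.

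At each root, pack the branches greedily into bundles, closing a bundle once it has at least $m$ nodes. Put the root into the last, possibly empty, bundle. This gives at most $3N/m$ bundles, each with at most $2m$ nodes. The light nodes of a bundle form a cluster $C$, anchored at the root.

Let $E_C$ be the energy of $F$ on the edges that join nodes of this bundle to their parents. By Cauchy–Schwarz along the path to the root, each $v\in C$ satisfies

$$\deg(v)\|F(v)-F(a_C)\|^2\le\deg(v)\ell_vE_C\le2m^2E_C .$$

Different bundles use disjoint edges. Hence these clusters contribute at most $4m^3E_B(F)$ to (4).

*2) Anchors for heavy nodes.* Put each node into a set $S_2$ independently with probability $1/m$. Call a heavy node $v$ *bad* if it has fewer than $\deg(v)/(2m)$ neighbors in $S_2$, and *good* otherwise. By Chebyshev's inequality, it is bad with probability at most $4m/\deg(v)<4/m$. The method of conditional expectations therefore finds $S_2$ with

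$$|S_2|+\#\{\text{bad nodes}\}\le5N/m .$$

*3) Assignment of heavy nodes.* Let $\mathbf Q$ be the combinatorial Laplacian of $B$, and put $\mathbf z_{vu}=\sqrt{\deg(v)}\,(\mathbf Q^+)^{1/2}(\mathbf e_v-\mathbf e_u)$. Set $\alpha=4m^2/N$ and $\delta=2\alpha$. Start with $\mathbf M=0$ and $b=8m^2$. We maintain $\lambda_{\max}(\mathbf M)<b$ and $\Phi^b(\mathbf M)\le1/(2\alpha)$, which hold initially.

Suppose the set $R$ of unassigned good nodes has at least $N/m$ elements. Choose $v\in R$ uniformly, and then a uniform neighbor $u\in S_2$. Each edge arises in at most two orientations, so

$$\mathbb E\,\mathbf z_{vu}\mathbf z_{vu}^\top\preceq\frac{2m}{|R|}\,(\mathbf Q^+)^{1/2}(2\mathbf Q)(\mathbf Q^+)^{1/2}\preceq\alpha\mathbf I .$$

It follows that $\mathbb E\,\mathbf z_{vu}^\top\mathbf U\mathbf z_{vu}\le\alpha\,\mathrm{tr}\,\mathbf U\le1$, so some pair $(v,u)$ meets the condition of Lemma 2. Assign $a(v)=u$, add $\mathbf z_{vu}\mathbf z_{vu}^\top$ to $\mathbf M$, and increase $b$ by $\delta$. Repeat until $|R|<N/m$.

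There are at most $N$ steps, so finally $\mathbf M\preceq16m^2\mathbf I$. Multiply by $\mathbf Q^{1/2}$ on both sides and apply the result to each coordinate of $F$. This gives

$$\sum_{v\text{ assigned}}\deg(v)\|F(v)-F(a(v))\|^2\le16m^2E_B(F).$$

Split the nodes assigned to each anchor into clusters of size $m$ and at most one smaller cluster. Bounding each maximum by a sum, these clusters contribute at most $16m^3E_B(F)$ to (4). Each remaining heavy node forms its own cluster, anchored at itself, and contributes zero.

There are at most $(|S_2|+N/m)+\#\{\text{bad nodes}\}+N/m\le7N/m$ heavy clusters. Adding the light clusters completes the proof. □

### C. Degree-aware Selection Algorithm

Within a cluster, $\mathbf h_{i,v}$ is close to $\sqrt{d_{i,v}}$ times a common vector. It remains to quantize the degrees. Since they may be heavy-tailed, we first compress them by $\psi(y)=y/(1+y)$, which is the classical companding idea from quantization.

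---

**Algorithm 1:** Degree-aware Node Selection

**Input:** Backbone $G_0$, degrees $d_{i,v}$, integers $m$ and $t$
**Output:** Coreset $V_s$ and assignment $\gamma:V\to V_s$

1. Build the bipartite graph $B$ on $V$ and a copy $V'$, joining $v$ to $w'$ whenever $v\in\Gamma(w)$ in $G_0$.
2. Partition $B$ by Theorem 2. Intersect the clusters with $V$, keeping their anchors and discarding empty clusters.
3. For $v\in C$, set $y_{i,v}=\sqrt{d_{i,v}/\bar d_{i,C}}$, where $\bar d_{i,C}$ is the mean of $d_{i,v}$ on $C$.
4. Split each cluster into cells by the signature $(\lfloor t\psi(y_{i,v})\rfloor)_{i=1}^q$.
5. In each cell, select a node minimizing $\pi_v=\sum_{i=1}^q(1+y_{i,v})^2$, and let $\gamma$ map the cell to it.

---

**Theorem 3.** *Let $q\ge1$ and $0<r,\epsilon\le1$, and let the views have edit rate at most $\eta$. Set*

$$t=\lceil10q/\epsilon\rceil,\qquad J=t(3+\eta_0t)^{q-1},\qquad m=\lceil20J/r\rceil .$$

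*If $n\ge m$, Alg. 1 returns at most $rn$ nodes. For every $L\ge320(1+\eta)m^3/\epsilon^2$, all normalized features and weights, and every view $i$,*

$$\frac1n\sum_v\|\mathbf h_{i,v}-\mathbf h_{i,\gamma(v)}\|\le\epsilon .$$

*In particular, $RS(V_s)\le\epsilon$.*

*Proof.* The graph $B$ is connected, because $G_0$ is connected and each $v$ is adjacent to $v'$. It has $2n$ nodes, and $v\in V$ has degree $d_{0,v}$ in $B$.

*1) Size.* Both $d_{i,v}/d_{1,v}$ and $\bar d_{i,C}/\bar d_{1,C}$ lie in $[(1+\eta)^{-1},1+\eta]$. Hence $|\ln(y_{i,v}/y_{1,v})|\le\eta$. Since $y\psi'(y)\le1/4$, we get $|\psi(y_{i,v})-\psi(y_{1,v})|\le\eta/4$.

The first entry of a signature takes at most $t$ values. Given that entry, each other entry takes at most $\min(t,3+\eta t/2)\le3+\eta_0t$ values. Each cluster thus has at most $J$ cells, and $|V_s|\le20nJ/m\le rn$.

*2) Error.* Fix a view and omit its index. With $f$ and $g$ from Lemma 1, define $F(v)=f(v)$ and $F(w')=g(w)$. The view contains the backbone, so

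$$\|\mathbf H\|_F^2\le n,\qquad E_B(F)\le n/L. \tag{5}$$

Let $e_C=\max_{v\in C}\|\mathbf h_v-\sqrt{d_v}F(a_C)\|$ and $\nu_C=\sqrt{\bar d_C}\,\|F(a_C)\|$. By (4) and $d_v\le(1+\eta)d_{0,v}$,

$$\sum_C|C|e_C^2\le20(1+\eta)m^3n/L\le\epsilon^2n/16 .$$

The sum $\sum_C|C|\nu_C^2$ is the squared Frobenius norm of the matrix with rows $\sqrt{d_v}F(a_C)$. That matrix is within $\epsilon\sqrt n/4$ of $\mathbf H$. By Cauchy–Schwarz,

$$\sum_C|C|e_C\le\epsilon n/4,\qquad\sum_C|C|\nu_C\le5n/4. \tag{6}$$

Let $v\in C$ and $u=\gamma(v)$. Then $\|\mathbf h_v-\mathbf h_u\|\le2e_C+\nu_C|y_v-y_u|$. The two nodes have the same signature and $\pi_u\le\pi_v$, so

$$|y_v-y_u|=(1+y_v)(1+y_u)\,|\psi(y_v)-\psi(y_u)|\le\frac{\pi_v+\pi_u}{2t}\le\frac{\pi_v}t .$$

In every view, $y_{i,v}^2$ has mean 1 on $C$. Hence $\sum_{v\in C}\pi_v\le4q|C|$. With (6), the total error is at most $\epsilon n/2+5qn/t\le\epsilon n$. □

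**Time Complexity.** If all $d_{0,v}\le m^2$, there are no heavy nodes, and Alg. 1 takes time linear in $qn$ plus the number of backbone edges. Otherwise, it also performs at most $2n$ barrier steps, for $O(n^4)$ further arithmetic operations. Neither cost involves the depth or the feature dimension.

## IV. View Generator

In this section, we first construct views that match Theorem 3. We then show how a generator can avoid this worst case.

### A. Insights on Hard Positive Views

Edge edits can distinguish nodes in two ways. First, they can give the nodes of one dense block about $\epsilon^{-1}(1+\eta_0/\epsilon)^{q-1}$ well-separated degree profiles. Second, when $\eta$ is large, different views can merge blocks into different communities.

To keep the blocks distinguishable for many layers, we separate them by long paths, as in the graphs that are extremal for the spectral gap [7].

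### B. Worst-case View Construction

**Theorem 4.** *Let $q\ge2$, $\eta\ge0$, $0<r\le1/10$ and $0<\epsilon\le c/3$, where $c=10^{-6}/(q\sqrt{q+2})$. Set*

$$t=\lfloor c/\epsilon\rfloor,\quad s=\lfloor\eta_0t\rfloor,\quad\beta=\Big\lfloor\frac1{10r}\Big\rfloor,\quad\kappa=\Big\lfloor\frac{1+\eta}{1+\eta_0}\Big\rfloor,$$

$$D=\beta t(s+1)^{q-1},\qquad\Lambda=\kappa t^2D^3 .$$

*For every sufficiently large $n$, there are $q$ views of edit rate at most $\eta$, sharing a nonnegative feature matrix with rows of norm at most 1, such that the following holds. With identity weights and any $L\le\Lambda/2$, every $V_s$ with $|V_s|\le rn$ has $RS(V_s)>\epsilon$.*

We have $t\ge c/(2\epsilon)$, $s+1\ge(1+\eta_0t)/2$, $\beta\ge1/(20r)$ and $\kappa\ge(1+\eta)/4$. Thus $\Lambda$ is at least of the order in (3). Note also that $D\ge t\ge3$. We give the construction and a lemma before proving the theorem.

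*1) Templates.* The templates $T_1,\dots,T_q$ share $3D$ nodes. These form a clique of $D$ *marked* nodes and a clique of $2D$ *auxiliary* nodes. The auxiliary clique is divided into $2t$ levels of $D/t$ nodes each.

A *type* is an integer vector $(\tau_1,\dots,\tau_q)$ with $1\le\tau_1\le t$ and $\tau_1\le\tau_i\le\tau_1+s$. Each type is given to exactly $\beta$ marked nodes. In $T_i$, a marked node is joined to all auxiliary nodes of levels $1,\dots,\tau_i$.

Each $T_i$ contains $T_1$. In passing from $T_1$ to $T_i$, a marked node gains at most $sD/t$ neighbors. An auxiliary node of level $j$ gains only marked nodes with $j-s\le\tau_1<j$, of which there are at most $sD/t$. The closed degrees $\omega_{i,u}$ in $T_i$ therefore satisfy

$$D\le\omega_{i,u}\le3D,\qquad\omega_{i,u}\le(1+\eta_0)\,\omega_{1,u}. \tag{7}$$

*2) Backbone.* An *arm* consists of a path $p_1,\dots,p_{2tD}$ and $2t$ *blocks*. Block $j$ is a copy of $T_1$ whose nodes are all joined to $p_{jD}$. An arm has $8tD$ nodes.

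A *unit* has $2\kappa^2$ arms, labeled $(\pm,k_1,k_2)$ with $1\le k_1,k_2\le\kappa$. For each pair $(k_1,k_2)$, it also has a *joint*, adjacent to the first path node of both arms $(\pm,k_1,k_2)$. Take as many units as fit into $n$ nodes, and connect all joints and leftover nodes by one path. This is $G_0$.

*3) Views.* In view 2, a *class* consists of the $\kappa$ arms of a unit that have the same sign and the same $k_2$. In every other view, classes are defined by the sign and $k_1$. For a class $K$, let $-K$ be the class obtained by reversing the sign.

To form $G_i$ from $G_0$, join two distinct block nodes whenever their arms are in the same class, their blocks have the same index, and their template nodes are equal or adjacent in $T_i$.

A copy of template node $u$ then has closed degree $\kappa\omega_{i,u}+1$ in $G_i$, compared with $\omega_{1,u}+1$ in $G_0$. Other degrees do not change. By (7), the edit rate is at most $\eta$. In every view, all closed degrees are at most $4\kappa D$, and those of block nodes are at least $\kappa D$.

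**Lemma 3.** *For each $i\in\{1,2\}$, there are a number $0<\mu_i\le1/\Lambda$ and a function $0<\varphi_i\le2$ on the nodes of an arm with the following properties.*

*(a) For a class $K$ of view $i$, let $f_K$ equal $\varphi_i$ on the arms of $K$, $-\varphi_i$ on the arms of $-K$, and $0$ elsewhere. Then $(\sqrt{d_{i,v}}f_K(v))_v$ is an eigenvector of $\mathbf P_i$ with eigenvalue $1-\mu_i$.*

*(b) On the first $t$ blocks, $\varphi_i\ge1/(256t)$, and values in different blocks differ by at least $1/(256t)$.*

*Proof.* We omit the index $i$. Take one arm together with its joint $p_0$. Give each block the edges of $T_i$ with weight $\kappa$, and give all other edges weight 1. Consider the equations

$$\varphi(p_0)=0,\qquad\sum_uw_{uv}(\varphi(v)-\varphi(u))=\mu\,d_v\,\varphi(v)\quad(v\ne p_0), \tag{8}$$

where $w_{uv}$ are the edge weights and $d_v$ is the closed degree in $G_i$. The matrix on the left is positive definite and irreducible, with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, the least eigenvalue $\mu>0$ has a positive solution. Scale it so that $\varphi(p_{2tD})=1$.

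Claim (a) is equivalent to $\sum_{u\in\Gamma(v)}(f_K(v)-f_K(u))=\mu d_vf_K(v)$ at every node of $G_i$. On the arms of $\pm K$, this is (8). At their joints, the two opposite arms cancel. At all other nodes, every term is zero.

For (b), let $\Delta_l=\varphi(p_l)-\varphi(p_{l-1})$. Let $R_l$ be the part of the arm separated from $p_0$ by the edge $p_{l-1}p_l$. Summing (8) over $R_l$ gives

$$\Delta_l=\mu\sum_{v\in R_l}d_v\varphi(v). \tag{9}$$

The increments are thus positive and decreasing, and they sum to 1. In particular, $\varphi(p_{tD})\ge1/2$.

Every value in block $j$ is at least $\varphi(p_{jD})$, since otherwise (8) would fail at the minimum of the block. For $l\le tD$, the set $R_l$ contains the last $t$ blocks, so $\Delta_l\ge\mu\cdot t\cdot3D\cdot\kappa D/2\ge\mu\kappa tD^2$. Hence

$$\varphi(p_{jD})-\varphi(p_{(j-1)D})\ge\mu\Lambda/t\qquad(1\le j\le t). \tag{10}$$

Summing (10) gives $\mu\Lambda\le1$.

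At a node $v$ that maximizes $\varphi$ on any block $j$, (8) gives

$$\varphi(v)-\varphi(p_{jD})\le4\mu\kappa D\,\varphi(v)\le\varphi(v)/2 .$$

Therefore $\varphi\le2$. Moreover, the values in block $j$ exceed $\varphi(p_{jD})$ by at most $8\mu\kappa D\le\mu\Lambda/(2t)$, where we used $tD^2\ge16$. By (10), the values and gaps in (b) are at least $\mu\Lambda/(2t)$.

Finally, (9) gives $\Delta_l\le\mu\cdot8tD\cdot4\kappa D\cdot2$. Summing over the $2tD$ increments gives $1\le128\mu\Lambda$, which proves (b). □

*Proof of Theorem 4.* For each view $i$, take the feature column $c_i(v)=\sqrt{d_{i,v}/(4\kappa D)}$, which satisfies $\mathbf P_ic_i=c_i$. For each $i\in\{1,2\}$ and each class $K$ of view $i$, take the column $x_{i,K}$ that equals $c_i\varphi_i/2$ on the arms of $K$ and zero elsewhere.

Every row has at most $q+2$ nonzero entries, all in $[0,1]$. Let $\mathbf X$ be this matrix divided by $\sqrt{q+2}$. It is nonnegative, so the output in view $i$ is $\mathbf P_i^L\mathbf X$ for either activation.

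Call a marked node *counted* if it lies in one of the first $t$ blocks of its arm. Two arms and their joint have $16tD+1$ nodes, of which $2tD$ are counted. For large $n$, at least $n/9$ nodes are therefore counted. Call counted nodes *twins* if they lie in the same block and have the same type. We claim that counted nodes $v,u$ that are not twins satisfy

$$\mathrm{dist}(v,u)\ge\zeta:=\frac1{3000\,q\sqrt{q+2}\;t}. \tag{11}$$

First, suppose their types differ in coordinate $i$. Then $|d_{i,v}-d_{i,u}|\ge\kappa D/t$, so $|c_i(v)-c_i(u)|\ge1/(8t)$. This column is fixed by $\mathbf P_i$, and (11) follows.

Second, suppose their types agree, so that $c_i(v)=c_i(u)\ge1/2$ for every $i$. If they lie on different arms, choose $i\in\{1,2\}$ in which their classes differ. If they lie on the same arm, take $i=1$. Let $K$ be the class of $v$ in view $i$. In both cases, Lemma 3(b) gives $|f_K(v)-f_K(u)|\ge1/(256t)$.

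By Lemma 3(a),

$$\mathbf P_i^L(x_{i,K}-x_{i,-K})=(1-\mu_i)^L\,c_if_K/2,$$

and $(1-\mu_i)^L\ge1-\mu_iL\ge1/2$. The values of this vector at $v$ and $u$ differ by at least $1/(2048t)$. It is the difference of two output columns before scaling. Hence $\|\mathbf h_{i,v}-\mathbf h_{i,u}\|\ge1/(2048\sqrt2\sqrt{q+2}\;t)$, which gives (11).

By (11), the counted nodes at distance less than $\zeta/2$ from any one selected node are twins, so there are at most $\beta$ of them. Thus at most $\beta rn\le n/10$ counted nodes are that close to $V_s$, and

$$RS(V_s)\ge\Big(\frac19-\frac1{10}\Big)\frac\zeta2>\frac ct\ge\epsilon .\qquad\square$$

**Remarks:** For $\eta\le1$, we have $\kappa=1$. The hard views then only add edges between nodes at distance two in the backbone. Two-hop neighbors are also the candidates for edge addition in [1].

### C. Degree-preserving Views

In [1], the coreset is chosen once, and fresh views are drawn throughout training. A single coreset must then serve an unlimited number of views. The next theorem shows that what matters is how far the degrees drift.

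**Theorem 5.** *(a) Fix a connected backbone and target degrees with $d_{0,v}\le d_v^*\le(1+\eta)d_{0,v}$. Run Alg. 1 on $d^*$, with the parameters of Theorem 3 for $q=1$ and with $n\ge m$. Let $L\ge320(1+\eta)m^3/\epsilon^2$, a threshold of order $(1+\eta)r^{-3}\epsilon^{-5}$. Then every view that contains the backbone and has $d_v^*\le d_v\le(1+\rho)d_v^*$ satisfies, for all normalized features and weights,*

$$\frac1n\sum_v\|\mathbf h_v-\mathbf h_{\gamma(v)}\|\le\sqrt{1+\rho}\;\epsilon+\rho/2 .$$

*(b) For $0<\rho\le1$, there are arbitrarily large backbones, with $d^*=d_0$, on which every coreset of at most $n/2$ nodes has $RS\ge\rho/128$ in some such view, at every depth.*

*Proof.* (a) Put $\mathbf h_v^*=\sqrt{d_v^*/d_v}\,\mathbf h_v$. The error estimate in Theorem 3 uses the representations only through (5). Both bounds in (5) hold for $\mathbf h^*$ with degrees $d^*$ and the same $F$. Hence $\mathbf h^*$ has average error at most $\epsilon$. Since $1\le\sqrt{d_v/d_v^*}\le\sqrt{1+\rho}\le1+\rho/2$,

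$$\|\mathbf h_v-\mathbf h_u\|\le\sqrt{1+\rho}\,\|\mathbf h_v^*-\mathbf h_u^*\|+(\rho/2)\|\mathbf h_v^*\| .$$

Set $u=\gamma(v)$ and average over $v$.

(b) Let $n\ge8/\rho$ be a multiple of 8, and let $G_0$ be the complete bipartite graph with two sides of size $n/2$. One side contains a set of $n/4$ unselected nodes. Add a $b$-regular graph on this set, where $b=\lfloor\rho n/8\rfloor$. This view meets the degree condition.

Use identity weights and the single feature $\sqrt{d_v/n}\le1$, which every layer leaves unchanged. Each of the $n/4$ nodes then differs from every selected node by at least $b/(2n)\ge\rho/32$. □

For $\rho=0$, one coreset serves all degree-preserving rewirings of the non-backbone edges, together with all normalized feature perturbations. It does so with the single-view exponent $1/5$.

## V. Discussion

The results are worst-case statements, and we report no experiments. The constants are large, so the upper bounds give nothing at depth two. The redundancy observed in [1] with two-layer encoders is not explained by depth alone.

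The lower bounds concern the score (2), and hence the class of all Lipschitz losses. A particular loss, its gradient, or a downstream accuracy may be easier to preserve. Theorem 4 requires $r\le1/10$ and lets the feature dimension grow with $n$.

Finally, the connected backbone is a condition on the generator. Independent edge sampling does not ensure it, and the per-node local views of [1] need not arise from whole-graph views.

## VI. Conclusion

We determined, up to constants depending only on the number of views, the depth at which message passing guarantees a small coreset for contrastive learning. Feature perturbations, and edge edits below the target error, do not change its order. At a fixed positive edit rate, each further view multiplies it by order $\epsilon^{-3}$. This factor comes from changes in node degrees, and a generator avoids it by keeping a backbone and preserving degrees.
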